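# The Number of Free Support Vectors of Gaussian-Kernel SVMs under Smoothed Distributions, with Applications to Shrinking and Caching

Claude

*Autonomous unpublished manuscript*

## Abstract

Shrinking and caching speed up decomposition methods for support vector machines because the last iterations involve only the examples on the margin. This article counts those examples. We consider the Gaussian kernel with fixed parameters and $l$ independent examples in $[0,1]^d$, with smooth positive class densities and a nonconstant Bayes classifier. After an arbitrarily small random perturbation of the densities, the following hold with probability tending to one: 1) the margin carries $(1+o(1))(\ln l/\ln\ln l)^d/d!$ examples, all of them free support vectors, and 2) once the optimality violation is polynomially small, every SMO-type method that selects violating pairs uses only $O((\ln l/\ln\ln l)^d)$ kernel columns. Without the perturbation we prove a lower bound of the same order, and a matching upper bound when $d=1$.

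## I. Introduction

Training a support vector machine (SVM) on examples $(x_i,y_i)\in R^d\times\{1,-1\}$, $i=1,\ldots,l$, amounts to solving

$$\min_{\alpha}\ f(\alpha)=\tfrac12\alpha^TQ\alpha-e^T\alpha\quad\text{subject to}\quad 0\le\alpha_i\le C,\quad y^T\alpha=0,\tag{1}$$

where $e=(1,\ldots,1)^T$ and $Q_{ij}=y_iy_jK(x_i,x_j)$. Throughout, $K(x,x')=\exp(-\gamma\|x-x'\|^2)$, and $C,\gamma,d$ stay fixed as $l$ grows.

Sequential Minimal Optimization (SMO) [10] and its descendants optimize two variables at a time and compute columns of $Q$ on demand. Implementations rely on two further devices [7]. Shrinking sets aside variables that appear to have settled at a bound, and caching stores recently used columns.

Chen, Fan, and Lin [3] justified both devices by proving that the iterations are eventually confined to an index set $I'$ determined by the solution. This explanation is useful only if $I'$ is small, and their analysis does not bound its size. Sparsity of the solution does not help, because on noisy data a constant fraction of the examples are support vectors.

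We determine the size of $I'$. For smooth, noisy distributions on a cube with a nonconstant Bayes classifier, subject to an arbitrarily small random perturbation, we show that in probability

$$|I'|=\frac{1+o(1)}{d!}\left(\frac{\ln l}{\ln\ln l}\right)^d.\tag{2}$$

The leading term does not depend on $C$, on $\gamma$, or on the distribution.

Section II reviews earlier work and states the results. Section III proves the lower bound. Section IV shows that the decision function crosses the levels $\pm1$ with a slope that is not too small, which is the main difficulty. Section V derives the upper bound. Section VI gives the consequences for shrinking and caching, and Section VII discusses what remains open.

## II. Existing and New Results on the Final Active Set

### A. Existing Results

Let $H$ be the reproducing kernel Hilbert space of $K$, and put $g_\alpha=\sum_iy_i\alpha_iK(x_i,\cdot)$. The *score* of index $i$ is $-y_i\nabla f(\alpha)_i=y_i-g_\alpha(x_i)$. Let $I_{\rm up}(\alpha)$ and $I_{\rm low}(\alpha)$ contain the indices at which the bounds allow $y_i\alpha_i$ to increase and to decrease, respectively.

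Write $m(\alpha)$ for the largest score in $I_{\rm up}$ and $M(\alpha)$ for the smallest score in $I_{\rm low}$. A feasible $\alpha$ is optimal exactly when $m(\alpha)\le M(\alpha)$. Indices $i\in I_{\rm up}$ and $j\in I_{\rm low}$ form a *violating pair* if $i$ has the larger score. The first shrinking rule of [3] retains

$$S(\alpha)=\{i\mid M(\alpha)\le y_i-g_\alpha(x_i)\le m(\alpha)\}.$$

For distinct inputs, (1) has a unique solution $\bar\alpha$. Put $\bar b=(m(\bar\alpha)+M(\bar\alpha))/2$ and $\bar u=g_{\bar\alpha}+\bar b$, and define

$$I'=\{i\mid m(\bar\alpha)\le y_i-g_{\bar\alpha}(x_i)\le M(\bar\alpha)\},$$

$$E=\{i\mid \bar u(x_i)=y_i\},\qquad F=\{i\mid 0<\bar\alpha_i<C\}.$$

Thus $E$ indexes the examples on the margin and $F$ the free support vectors.

**Theorem 1 ([3, Theorem 6])** *Suppose each working set is a violating pair whose scores differ by at least a fixed positive fraction of $m(\alpha^k)-M(\alpha^k)$. Then all but finitely many working sets lie in $I'$.*

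Steinwart [13], [14] gave linear lower bounds on the total number of support vectors. For the Gaussian kernel with slowly decreasing regularization, he showed that their fraction tends to twice the Bayes risk. These results do not resolve sets of size $o(l)$. Bottou and Lin [1] identified $|F|$ as one of the quantities governing the cost of a solver.

Polylogarithmic spectral bounds for the Gaussian kernel are also known [11]. They suggest (2), but $Q$ has full rank, so no dimension count limits the number of equations $\bar u(x_i)=y_i$. We know of no earlier determination of the order of $|F|$ for overlapping classes.

### B. Assumptions and New Results

Let $\Omega=[0,1]^d$. A distribution is a pair $p=(p_1,p_{-1})$ of total mass one, where $p_y(x)$ is the joint density of input $x$ and label $y$. Given $p$, the examples are independent.

**Assumption 1** *For a fixed $\kappa\in(0,1)$, $p$ belongs to the class $\mathcal P_\kappa$ defined by*

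$$p_y\ge\kappa,\qquad\|p_y\|_{C^2(\Omega)}\le1/\kappa,\qquad\int_\Omega(p_y-p_{-y})_+\ge\kappa,\qquad y=\pm1.$$

The last condition says that each label is the more likely one somewhere.

**Assumption 2 (Smoothed distribution)** *Fix a $C^2$ distribution $p^0$, a number $\sigma>0$, and an integer $r>d+2$. The distribution $p$ is drawn as*

$$p_y(x)=p^0_y(x)+\sigma\sum_{\nu\in\{0,1,\ldots\}^d}(1+|\nu|)^{-r}\zeta_{y,\nu}\prod_{j=1}^d\cos(\pi\nu_jx_j),\tag{3}$$

*conditioned on the event $p\in\mathcal P_\kappa$, which is assumed to have positive probability. The $\zeta_{y,\nu}$ are independent standard normal variables, except that $\zeta_{-1,0}=-\zeta_{1,0}$.*

This is a smoothed analysis in the sense of [12]. The series converges in $C^2$, $\sigma$ may be arbitrarily small, and the perturbation does not depend on $l$. Problem (1) itself is unchanged. From now on,

$$L=\ln l,\qquad n=L/\ln L.$$

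**Theorem 2** *Under Assumptions 1 and 2, fix $\theta>0$ and $A>0$. For all sufficiently large $l$, with probability at least $1-L^{-A}$ over $p$ and the sample, $I'=E=F$ and*

$$(1-\theta)\frac{n^d}{d!}\le|I'|\le(1+\theta)\frac{n^d}{d!}.$$

By the Borel–Cantelli lemma with $A=2$, for almost every $p$ the law (2) holds almost surely along $l=2^j$.

**Theorem 3** *Fix any $p$ satisfying Assumption 1 and any $\theta>0$. With probability tending to one, $I'=E=F$ and $|I'|\ge(2^{-d}-\theta)n^d/d!$. If $d=1$, then also $|I'|\le69n$.*

### C. Basic Tools

All estimates are for sufficiently large $l$, uniformly in $p\in\mathcal P_\kappa$. The letter $c$ denotes positive constants independent of $l$. In $L^c$, the exponent depends only on $d$ and $r$ unless stated otherwise. For fixed $a>0$,

$$L^{an}=l^a,\qquad c^n=l^{o(1)},\qquad\lfloor an\rfloor!=l^{a+o(1)}.$$

Write $D(x,\rho)\subset\mathbb C^d$ for a polydisc and $T_{x,\beta}v=\partial^\beta v(x)/\beta!$ for a Taylor coefficient. The Lebesgue measure of $Z\subset\Omega$ is $|Z|$.

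*Polynomials.* Let $P$ be a real polynomial of degree at most $J\ge1$, let $G$ be a cube of side $\rho$, and let $x\in G$. We use Markov's inequality, the standard coefficient bound, and the Remez inequality of [2]:

$$\sup_G|\partial_jP|\le\frac{2J^2}{\rho}\sup_G|P|,\qquad\sum_\beta|T_{x,\beta}P|\rho^{|\beta|}\le c^J\sup_G|P|,\tag{4}$$

$$\sup_G|P|\le(4d|G|/|Z|)^J\sup_Z|P|\qquad(Z\subset G).\tag{5}$$

If $v$ is holomorphic on $D(x,R)$ and $\rho\le R/2$, Cauchy's estimates bound its Taylor remainder of degree $J$ on $D(x,\rho)$ by

$$2^d(2\rho/R)^J\sup_{D(x,R)}|v|.\tag{6}$$

*The space $H$.* The functions $\phi_\beta(z)=\sqrt{(2\gamma)^{|\beta|}/\beta!}\,z^\beta e^{-\gamma\sum_jz_j^2}$ form an orthonormal basis of $H$ [15]. By translation invariance and (4), for $x\in\Omega$ and $\deg P\le an$,

$$\big\|P(z)e^{-\gamma\sum_j(z_j-x_j)^2}\big\|_H^2\le l^{a+o(1)}\sup_\Omega|P|^2.\tag{7}$$

*The primal problem.* For $u=g+b$ with $g\in H$ and $b\in R$, put $\|u\|=\|g\|_H$ and

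$$R_p(u)=\sum_y\int_\Omega(1-yu)_+p_y,\qquad\Phi_p(u)=\frac{\|u\|^2}{2Cl}+R_p(u).$$

Let $\hat R$ and $\hat\Phi$ be the empirical versions, so that $\bar u$ minimizes $\hat\Phi$. Define

$$\mathcal U(p)=\{u\mid\Phi_p(u)\le\inf\Phi_p+l^{-1/3}\}.$$

The next two lemmas are proved in the Appendix.

**Lemma 1** *Let $p\in\mathcal P_\kappa$.*

1) *There is $c_0=c_0(d)\ge5$ such that every $u\in\mathcal U(p)$ satisfies*

$$\|u\|_{C^2(\Omega)}\le L^{c_0},\qquad\sup_{D(0,5)}|u|\le l^{o(1)},\qquad\sup_{D(0,L^{1/4})}|u|\le l^8.\tag{8}$$

*Moreover, $u$ has a zero in $\Omega$, and on $\Omega$ it is within $l^{-9}$ of a polynomial of degree $\lceil30n\rceil$.*

2) *There is a set of samples, called regular, with probability at least $1-1/l$ and the following property. If a sample differs from a regular one in at most one example, then $\hat\Phi(u)\le\min\hat\Phi+l^{-2/5}$ implies $u\in\mathcal U(p)$.*

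**Lemma 2** *Almost surely, if both labels occur and $|E|>2$, then $I'=E=F$.*

Both bounds in (2) rest on the fact that an optimal value cannot have large curvature at many parameter values.

**Lemma 3** *Let $V$ be the finite pointwise infimum of a family of $C^2$ functions on an interval of length $\ell$. Suppose their first two derivatives are bounded in absolute value by $\Lambda$. For $\Gamma>0$, the set of $t$ with*

$$\limsup_{\tau\to0}\frac{V(t+\tau)+V(t-\tau)-2V(t)}{\tau^2}\le\Lambda-\Gamma$$

*has measure at most $(2+\ell)\Lambda/\Gamma$.*

*Proof:* $V$ is $\Lambda$-Lipschitz and $\Lambda t^2/2-V$ is convex. Hence $\Lambda-V''$ exists and is nonnegative almost everywhere, and its integral is at most $(2+\ell)\Lambda$. ■

*Slicing.* Call $q=(q_1,q_{-1})$ a *direction* if its components are $C^r$ functions on $R^d$ supported in $\Omega$, with total integral zero. By Parseval's identity, its Cameron–Martin norm for (3) is at most $c\|q\|_{C^r}$. Given linearly independent directions $q^1,\ldots,q^k$, the unconditioned Gaussian therefore decomposes as

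$$p=p'+\sum_it_iq^i,\quad\text{with $t$ independent of $p'$ and of density at most }\prod_ic\|q^i\|_{C^r}.\tag{9}$$

So an event can be bounded through the Lebesgue measure of its slices in $t$. Conditioning on $\mathcal P_\kappa$ costs a constant factor. Events that assert the existence of some $u$ are projections of Borel sets, and hence are measurable after completion.

Finally, fix a family $\mathcal G$ of at most $L^c$ cubes in $\Omega$, of side $L^{-c_0-1}$, that covers $\Omega$. If $\|v\|_{C^2(\Omega)}\le L^{c_0}$, then $v$ and its first derivatives vary by at most $d/L$ on each such cube. For $G\in\mathcal G$, fix a smooth $\chi_G\ge0$ supported in the interior of $G$, with integral one and $\|\chi_G\|_{C^{r+1}}\le L^c$.

## III. The Lower Bound

If few examples lie on the margin, some function of small norm vanishes at all of them. The solution can then respond very strongly to a change in the distribution, and Lemma 3 shows that this is rare.

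**Lemma 4** *Fix $a\in(0,1)$ and let $J=\lfloor an\rfloor$. Under Assumptions 1 and 2, $|E|\ge\binom{J+d}{d}-1$ with probability at least $1-l^{-c}$. If $a<1/2$, the same holds for each fixed $p\in\mathcal P_\kappa$.*

*Proof:* By Lemma 1 and Hoeffding's inequality, with probability at least $1-2/l$,

$$\|\bar u\|_{C^2(\Omega)}\le L^{c_0},\qquad\sum_{i:y_i=y}\chi_G(x_i)\ge\kappa l/2\quad\text{for all }y\text{ and }G\in\mathcal G.\tag{10}$$

Suppose (10) holds and $|E|\le\binom{J+d}{d}-2$. Choose a polynomial $P$ of degree at most $J$, with $\sup_\Omega|P|=1$, that vanishes at the origin and at all $x_i$, $i\in E$. Put $h=Pe^{-\gamma\|\cdot\|^2}$.

We have $h(0)=0$, $\sup_\Omega|h|\ge e^{-\gamma d}$, and $\|h\|_{C^2(\Omega)}\le L^{c_0}$ by (4). Together with (7), this gives a cube $G\in\mathcal G$, a coordinate $j$, and a label $y$ such that

$$\|h\|^2\le l^{a+o(1)},\qquad|\partial_jh|\ge\frac{e^{-\gamma d}}{2d}\ \text{ on }G,\qquad y\bar u\le\tfrac12\ \text{ on }G.\tag{11}$$

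Fix one of the at most $L^c$ triples $(G,j,y)$. Call a sample *bad* if (10) holds and such an $h$ exists for this triple.

Take the direction $q_y=\partial_j\chi_G$, $q_{-y}=0$. Consider a line $p^t=p'+tq$, restricted to the interval where both densities are at least $\kappa/2$ and have $C^2$ norm at most $2/\kappa$. This interval has bounded length. Move the examples of label $y$ by

$$\dot x=-\frac{\chi_G(x)}{p^t_y(x)}\,e_j,$$

where $e_j$ is the $j$th unit vector. By the continuity equation, this flow couples the samples from all the $p^t$. Only the set $\mathcal M$ of examples with label $y$ in $G$ moves, and $|\dot x|,|\ddot x|\le L^c$. Define

$$\Psi_t(u)=\tfrac12\|u\|^2+C\sum_{i\notin\mathcal M}(1-y_iu(x_i))_++C\sum_{i\in\mathcal M}\big(1-yu(x_i(t))\big).$$

Let $V(t)$ be the infimum of $\Psi_t$ over $\|u\|_{C^2(\Omega)}\le2L^{c_0}$. Lemma 3 applies with $\Lambda=lL^c$.

Suppose the sample at time $t$ is bad. By (11), $\Psi_t$ agrees with $Cl\hat\Phi$ near $\bar u$. Convexity then gives $V(t)=\Psi_t(\bar u)$. Since $h$ vanishes at the margin examples, every loss term is affine along $\bar u+sh$ for small $|s|$. Optimality therefore gives

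$$\Psi_t(\bar u+sh)=\Psi_t(\bar u)+\tfrac12s^2\|h\|^2.$$

Testing $V(t\pm\tau)$ with $\bar u\pm\mu\tau h$ yields

$$V(t+\tau)+V(t-\tau)-2V(t)\le\tau^2\big(\Lambda+2\mu W+\mu^2\|h\|^2\big)+o(\tau^2),$$

where $W=-Cy\sum_{i\in\mathcal M}\dot x_i\cdot\nabla h(x_i)$. The terms of this sum have a common sign, so (10) and (11) give $|W|\ge cl$. The best $\mu$ gives $\Gamma=W^2/\|h\|^2\ge l^{2-a-o(1)}$. By Lemma 3 and Fubini's theorem,

$$\int\Pr\nolimits_{p^t}(\text{bad})\,dt\le l^{a-1+o(1)}.\tag{12}$$

With (9), this proves the first assertion.

For the second, write $a=1/2-\theta$, take $p'=p$, and average over $|t|\le l^{-1/2-\theta/2}$. By Pinsker's inequality, the laws of the sample under $p$ and $p^t$ differ in total variation by at most $\sqrt l\,|t|L^c$. Hence (12) gives $\Pr_p(\text{bad})\le l^{-\theta/2+o(1)}$. ■

## IV. The Slope of the Decision Function on the Margin

The upper bound requires that $\bar u$ is not flat where it equals $\pm1$. This is delicate because the hinge loss drives $\bar u$ toward the Bayes classifier, which equals $\pm1$ on whole regions.

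**Theorem 4** *Under Assumptions 1 and 2, fix $\theta,A>0$. For large $l$, with probability at least $1-L^{-A}$ over $p$, every $u\in\mathcal U(p)$ and $x\in\Omega$ satisfy*

$$\max\big\{\,\big||u(x)|-1\big|,\ |\partial_1u(x)|,\ldots,|\partial_du(x)|\,\big\}>l^{-\theta}.$$

The proof studies the band

$$Z_u(\delta)=\{x\in\Omega\mid\big||u(x)|-1\big|\le\delta\}.$$

For $u\in\mathcal U(p)$ and $0<\epsilon\le1$, its steep part is small:

$$|\{x\in Z_u(\delta)\mid|\partial_ju(x)|>\epsilon\}|\le L^c\delta/\epsilon^2.\tag{13}$$

To see this, cut each line parallel to $e_j$ into intervals of length about $\epsilon L^{-c_0}/2$. On an interval that meets the set in (13), $u$ is monotone with slope at least $\epsilon/2$ in absolute value. That interval contributes length at most $8\delta/\epsilon$.

### A. Perturbations That Act on One Taylor Coefficient

The following two lemmas are proved in the Appendix.

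**Lemma 5** *Fix $s>0$. Let $G\subset\Omega$ be a cube of side $L^{-s}$, let $x\in G$, and let $|\beta|\le n$. There is a $C^r$ function $w_\beta$ supported in $G$ such that every entire $v$ satisfies*

$$\Big|\int w_\beta v-T_{x,\beta}v\Big|\le l^{-1}\sup_{D(x,1)}|v|,$$

*with no error for polynomials of degree at most $n$. We have $\|w_\beta\|_{C^r}\le l^{s+o(1)}$. If $|\beta|\le1$, then $\|w_\beta\|_{C^r}\le L^{c}$, where $c$ may also depend on $s$.*

**Lemma 6** *Fix $a>0$, and let $l^{-a/2}\le\rho\le1/L$. Let $v$ be entire, real on $R^d$, and bounded by $l^{o(1)}$ on $D(0,5)$. Suppose $|v|\le3l^{-a}$ on a fraction at least $\rho^{1/4}$ of a cube in $\Omega$ with side $\rho$ and center $x$. Then $|v|\le l^{-a/2}$ on $D(x,2\rho)$.*

Given $G$ and $x$ as in Lemma 5, a label $y$, and a second cube $G'\in\mathcal G$, define directions $q^\beta$ by

$$q^\beta_{-y}=w_\beta-\tfrac12\Big(\int w_\beta\Big)\chi_{G'},\qquad q^\beta_y=-\tfrac12\Big(\int w_\beta\Big)\chi_{G'}.$$

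They are linearly independent because the $w_\beta$ are. If $yv\ge-1$ on $G$ and $|v|\le1$ on $G'$, the relevant hinge losses are affine, and

$$R_{q^\beta}(v)=y\int w_\beta v.\tag{14}$$

Say that $u$ *fits* $(y,G,G')$ if $|u-y|\le1$ on $G$ and $|u|\le1/2$ on $G'$. Every $u\in\mathcal U(p)$ has a zero, so it meets the second condition for some $G'\in\mathcal G$.

**Lemma 7** *Let $\epsilon\ge l^{-1/10}$, let $\mathcal B$ be a set of multi-indices of order at most $n$, and suppose that $p$ and $\tilde p=p+\sum_{\beta\in\mathcal B}\Delta_\beta q^\beta$ lie in $\mathcal P_\kappa$. Let $u\in\mathcal U(p)$ and $\tilde u\in\mathcal U(\tilde p)$ fit $(y,G,G')$, with*

$$|T_{x,\beta}(u-y)|\le\epsilon,\qquad|T_{x,\beta}(\tilde u-y)|\le\epsilon\qquad(\beta\in\mathcal B).$$

*Let $h\in H$ satisfy $|h|\le\delta\le1/2$ on $D(0,2)$ and $yT_{x,\beta}h=4\epsilon\,\mathrm{sgn}\,\Delta_\beta$ for $\beta\in\mathcal B$. Then*

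$$\epsilon\sum_{\beta\in\mathcal B}|\Delta_\beta|\le\frac{\|h\|^2}{Cl}+\frac2\kappa\int_{Z_u(\delta)}|h|+3l^{-1/3}.\tag{15}$$

*Proof:* Put $\eta=l^{-1/3}$ and $\Sigma=\Phi_p(u+h)+\Phi_p(u-h)-2\Phi_p(u)$. The identity $(a+s)_++(a-s)_+-2a_+=(|s|-|a|)_+$ bounds $\Sigma$ by the first two terms on the right of (15). Near-optimality gives

$$\Phi_p(u-h)\le\Phi_p(u)+\Sigma+\eta\le\Phi_p(\tilde u)+\Sigma+2\eta,\qquad\Phi_{\tilde p}(\tilde u)\le\Phi_{\tilde p}(u-h)+\eta.$$

Adding these inequalities and using (14),

$$\sum_\beta\Delta_\beta\,y\int w_\beta(\tilde u-u+h)\le\Sigma+3\eta.$$

By Lemma 5 and (8), each summand is at least $|\Delta_\beta|(4\epsilon-2\epsilon-l^{-1+o(1)})\ge\epsilon|\Delta_\beta|$. ■

When every $\beta\in\mathcal B$ has order at most one, we can take $h$ to be an affine function times $K(x,\cdot)$. Then $\|h\|\le c\epsilon$ and $\delta=c_1\epsilon$, for a constant $c_1\ge2$. For $l^{-1/10}\le\epsilon\le1/(2c_1)$, (15) becomes

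$$\sum_\beta|\Delta_\beta|\le c\big(|Z_u(c_1\epsilon)|+\epsilon\big).\tag{16}$$

### B. A First Bound on the Band

Inequality (16) helps only after the band is known to be small. To get started, we need a test function that is small on the band but has a large Taylor coefficient of low order. The function $u^2-1$ is small on the band, but its degree is too high. We construct a substitute for a fractional power of it, following an idea of Demailly [4].

The tool is the one-point case of the Ohsawa–Takegoshi theorem [9]:

*Let $U\subset\mathbb C^d$ be a polydisc of radius $R$, and let $\omega$ be plurisubharmonic on $U$ with $\omega(z_0)=0$ at some $z_0\in U$. Then there is a holomorphic $\psi$ on $U$ with $\psi(z_0)=1$ and $\int_U|\psi|^2e^{-2\omega}\le c(d)R^{2d}$.*

**Lemma 8** *For fixed $\vartheta,a\in(0,1)$ there is $c'>0$ such that every $u\in\mathcal U(p)$, $p\in\mathcal P_\kappa$, admits a real polynomial $P$ with*

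$$\deg P\le\vartheta n,\qquad\tfrac12\le\sup_\Omega|P|\le l^{o(1)},\qquad\int_{Z_u(l^{-a})}|P|\le l^{-c'}.$$

*Proof:* Put $v=u^2-1$ and $\tau=\vartheta/200$. Apply the theorem on $U=D(0,L^{1/4})$, with $\omega=\tau\ln|v|$ and with $z_0\in\Omega$ a zero of $u$. Whenever $D(z,\rho)\subset U$, the mean value inequality gives

$$|\psi(z)|\le L^d\rho^{-d}\sup_{D(z,\rho)}|v|^\tau.\tag{17}$$

Take $\rho=1$ and use (8). Then $|\psi|\le l^{o(1)}$ on $\Omega$, and $|\psi|\le l^{17\tau+o(1)}$ on $D(0,L^{1/4}/2)$.

By (6), the Taylor polynomial of $\psi$ at the origin of degree $\lfloor\vartheta n\rfloor$ has error at most $l^{17\tau-\vartheta/4+o(1)}\le l^{-\vartheta/8}$ on $\Omega$. Let $P$ be its real part on $R^d$. The first two assertions follow.

Now divide $\Omega$ into cubes of side $\rho=1/\lceil l^{a\tau/(4d)}\rceil$. On $Z=Z_u(l^{-a})$ we have $|v|\le3l^{-a}$. If $Z$ fills a fraction at least $\rho^{1/4}$ of a cube, then Lemma 6 and (17) give $|\psi|\le l^{-a\tau/4+o(1)}$ on that cube. The part of $Z$ in the other cubes has measure at most $\rho^{1/4}$. Hence

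$$\int_Z|P|\le l^{-a\tau/4+o(1)}+l^{o(1)}\rho^{1/4}+l^{-\vartheta/8},$$

which proves the third assertion. ■

**Lemma 9** *Under Assumptions 1 and 2, fix $a\in(0,1/10)$ and $A\ge1$. With probability at least $1-l^{-c}$, every $u\in\mathcal U(p)$ satisfies $|Z_u(l^{-a})|\le L^{-A}$.*

*Proof:* Put $\vartheta=a/(20A)$ and $\epsilon=l^{-a/4}$. Let $c'$ be the constant of Lemma 8 for the parameters $\vartheta$ and $a/8$. Put $s=\min(c',1/4)/2$.

Suppose that some $u$ violates the bound. Divide $\Omega$ into cubes of side $\rho=1/\lceil L^{5A}\rceil$. For some label $y$, the set $\{|u-y|\le l^{-a}\}$ fills a fraction at least $L^{-A}/2\ge\rho^{1/4}$ of one cube. Let $x$ be its center. Lemma 6 gives $|u-y|\le l^{-a/2}$ on $D(x,L^{-5A})$. By Cauchy's estimates,

$$|T_{x,\beta}(u-y)|\le l^{-a/2}L^{5A\vartheta n}=\epsilon\qquad(|\beta|\le\vartheta n).\tag{18}$$

The logarithm of $\sup_{D(x,R)}|u-y|$ is convex in $\ln R$. It is at most $o(L)$ at $R=1$ and at most $-aL/2$ at $R=L^{-5A}$. It is therefore negative at $R=L^{-s}$. Let $G\subset\Omega$ be a cube of side $L^{-s}$ containing $x$, chosen as a function of $x$. Then $u$ fits $(y,G,G')$ for some $G'\in\mathcal G$.

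Take $P$ from Lemma 8, and put $h_0=PK(x,\cdot)$. By (4) and (7), $|h_0|\le l^{o(1)}$ on $D(0,2)$ and $\|h_0\|^2\le l^{\vartheta+o(1)}$. Multiplying the Taylor series of $h_0$ and $1/K(x,\cdot)$ gives

$$\tfrac12\le\sum_\beta|T_{x,\beta}P|\le e^{\gamma d}\sum_{|\beta|\le\vartheta n}|T_{x,\beta}h_0|.$$

So $|T_{x,\beta}h_0|\ge L^{-c}$ for some $|\beta|\le\vartheta n$.

There are $l^{o(1)}$ choices of $(y,x,G',\beta)$. Fix one, and consider the event that some $u\in\mathcal U(p)$ has all the properties just derived for this choice.

Suppose two distributions in this event differ by $\Delta q^\beta$. Apply Lemma 7 with (18), $\mathcal B=\{\beta\}$, $\delta=l^{-a/8}$, and $h=\pm4\epsilon h_0/T_{x,\beta}h_0$. It gives

$$|\Delta|\le l^{\vartheta-1+o(1)}+l^{-c'+o(1)}+3l^{-1/3+a/4}\le l^{-2s+o(1)}.$$

Since $\|q^\beta\|_{C^r}\le l^{s+o(1)}$, (9) bounds the probability of the event by $l^{-s+o(1)}$. A union bound completes the proof. ■

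### C. Proof of Theorem 4

It suffices to prove the bound with $l^{-\theta}/2$ in place of $l^{-\theta}$, for every $\theta\le1/10$. Put

$$a=\frac{\theta}{6(d+1)},\qquad\epsilon=l^{-a}/c_1,\qquad\delta_j=c_1^jl^{-\theta}\quad(j\ge0).$$

Let $A'\ge1$ be a constant to be chosen. By Lemma 9, we may restrict to distributions for which $|Z_u(c_1\epsilon)|\le L^{-A'}$ for all $u\in\mathcal U(p)$. For each $x$, let $G$ be the first cube of $\mathcal G$ containing it. All directions used below then have $C^r$ norm at most $L^c$, with $c$ independent of $A'$.

We first show that, outside probability $L^{c-A'}$,

$$|Z_u(\delta_j)|\le l^{3a}\delta_j\qquad\text{for all }j\ge0\text{ and }u\in\mathcal U(p).\tag{19}$$

A violation requires $\delta_j<l^{-3a}$, and thus $j\le L$ and $\delta_j\le\epsilon$. Let $\mathcal E_j$ be the event that some $u$ violates (19) at $j$ but not at $j+1$. These events cover all violations.

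For fixed $(x,y,G')$, let $\mathcal E_j(x,y,G')$ be the event that some $u\in\mathcal U(p)$ fits $(y,G,G')$ and satisfies

$$|u(x)-y|\le\delta_j,\qquad|\partial_1u(x)|\le\epsilon,\qquad|Z_u(c_1\delta_j)|\le c_1l^{3a}\delta_j.$$

Slice this event along $q^0$ and $q^{e_1}$. By (16) with $\mathcal B=\{0,e_1\}$, each slice has diameter at most $cL^{-A'}$. By (16) with $\mathcal B=\{0\}$ and with $\delta_j$ in place of $\epsilon$, each line parallel to $q^0$ meets the slice in length at most $cl^{3a}\delta_j$. Therefore (9) gives

$$\Pr\mathcal E_j(x,y,G')\le L^{c-A'}l^{3a}\delta_j.$$

On $\mathcal E_j$, (13) shows that the set of $x$ for which some $\mathcal E_j(x,y,G')$ occurs has measure at least

$$l^{3a}\delta_j-L^cl^{2a}\delta_j\ge\tfrac12l^{3a}\delta_j.$$

Integrating over $x$ and summing over $(y,G')$ gives $\Pr\mathcal E_j\le L^{c-A'}$. Summing over $j$ proves (19).

Now assume (19), and suppose the maximum in the theorem is at most $\delta_0/2$ at some point. By (8), there is a point $x$ of a fixed grid of mesh $\delta_0L^{-c_0-1}$, and a label $y$, such that

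$$|T_{x,\beta}(u-y)|\le\delta_0\qquad\text{for all }|\beta|\le1.$$

Fix $(x,y,G')$ and slice along these $d+1$ directions. By (16) and (19), each slice has diameter at most $cl^{3a}\delta_0$. The total probability is thus at most

$$L^c\delta_0^{-d}(l^{3a}\delta_0)^{d+1}=L^cl^{-\theta/2}.$$

Choosing $A'$ large completes the proof. ■

Linear perturbations are known to make convex problems generically nondegenerate [5]. That statement is qualitative and concerns a fixed dimension. Here the effective dimension grows with $l$, and the constant in (2) requires the slope to be $l^{-o(1)}$. Lemma 8 supplies this precision.

## V. The Upper Bound

Too many free support vectors have nearly dependent kernel columns. Moving one of them across the margin then gives the optimal value a very large curvature.

**Lemma 10** *Fix $\theta\in(0,1/10)$ and let $J=\lceil(1+3\theta)n\rceil$. For every $p\in\mathcal P_\kappa$, with probability at least $1-l^{-\theta+o(1)}$, at most $\binom{J+d}{d}+1$ indices $i\in F$ satisfy $\max_j|\partial_j\bar u(x_i)|\ge l^{-\theta}$.*

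*Proof:* Suppose there are $\binom{J+d}{d}+2$ such indices. Their vectors $(1,(\phi_\beta(x_k))_{|\beta|\le J})$ are linearly dependent. Choose the coefficients $a_k$ of a dependence so that $\max_k|a_k|=a_i=1$ for some $i$, and set $a_k=0$ at all other indices. Then $\sum_ka_k=0$. The function $w=\sum_ka_kK(x_k,\cdot)$ has no component of order at most $J$, so

$$\|w\|^2\le L^c\sum_{k>J}\frac{(2\gamma d)^k}{k!}\le l^{-1-3\theta+o(1)}.\tag{20}$$

Choose $j$ with $|\partial_j\bar u(x_i)|\ge l^{-\theta}$. Call a regular sample with these properties *bad for $(i,j)$*.

Fix $(i,j)$ and condition on all data except the $j$th coordinate $t$ of $x_i$. Its conditional density is at most $\kappa^{-2}$. Let $V(t)$ be the optimal value of (1).

If some $t$ gives a regular sample, then by Lemma 1 the solutions for all $t$ satisfy (8). Hold any one of these dual solutions fixed. Its objective depends on $t$ only through

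$$y_i\alpha_i\sum_{k\ne i}y_k\alpha_kK(x_k,x_i),$$

whose first two derivatives in $t$ are bounded by $\Lambda=L^c$. As $V$ is the infimum of these objectives, Lemma 3 applies.

Let $t$ be bad. Write $g_\tau$ and $w_\tau$ for $g_{\bar\alpha}$ and $w$ after $x_i$ is moved by $\tau e_j$, with the coefficients unchanged. Replacing each $y_k\bar\alpha_k$ by $y_k\bar\alpha_k+\mu\tau a_k$ is feasible for small $|\tau|$. At position $t+\tau$, it changes the objective by

$$\mu\tau\Big(\langle g_\tau,w_\tau\rangle-\sum_ka_ky_k\Big)+\tfrac12\mu^2\tau^2\|w_\tau\|^2.$$

The bracket vanishes at $\tau=0$, because $g_{\bar\alpha}(x_k)=y_k-\bar b$ on $F$ and $\sum_k a_k=0$. Its derivative there is

$$W=\partial_j\bar u(x_i)+y_i\bar\alpha_i\,\partial_jw(x_i).$$

Since $|\partial_jw|\le\sqrt{2\gamma}\|w\|$, we have $|W|\ge l^{-\theta}/2$. Using $\pm\tau$ and optimizing $\mu$, we obtain the inequality of Lemma 3 with

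$$\Gamma=W^2/\|w\|^2\ge l^{1+\theta-o(1)}.$$

The bad values of $t$ therefore have measure at most $l^{-1-\theta+o(1)}$. Sum over the $dl$ pairs $(i,j)$ and add the probability of an irregular sample. ■

*Proof of Theorem 2:* Fix a small $\theta'>0$. By Lemma 1 and Theorem 4, with the required probability every $i\in F$ meets the slope condition of Lemma 10 with exponent $\theta'$. Hence

$$|F|\le\big((1+3\theta')^d+o(1)\big)n^d/d!.$$

Lemma 4 with $a=1-\theta'$ gives $|E|\ge((1-\theta')^d-o(1))n^d/d!$. Lemma 2 identifies the three sets. Take $\theta'$ sufficiently small. ■

*Proof of Theorem 3:* The first assertion follows from Lemmas 2 and 4, with $a$ close to $1/2$. For $d=1$, apply Jensen's formula to $\bar u^2-1$ on the disc of radius $L^{1/4}-2$ about a zero of $\bar u$ in $\Omega$. The modulus is one at the center and at most $l^{17}$ on the disc. So $\bar u^2-1$ has at most $17L/\ln(L^{1/4}-2)\le69n$ zeros in $\Omega$. ■

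## VI. Shrinking and Caching

Under Assumptions 1 and 2, Theorems 1 and 2 show that $(1+o(1))n^d/d!$ columns eventually suffice. No rule that removes only variables whose optimal values are at a bound can retain fewer, because $I'=F$. The next theorem replaces "eventually" by an explicit tolerance, at the cost of a constant factor.

**Theorem 5** *Under Assumptions 1 and 2, fix $\theta\in(0,1/2)$ and $A>0$. There is a constant $c_2$ such that, for large $l$, the following hold with probability at least $1-L^{-A}$.*

1) *Every feasible $\alpha$ with $\epsilon=m(\alpha)-M(\alpha)\in[0,l^{-2/5}]$ satisfies*

$$|S(\alpha)|\le c_2n^d+l^{1+\theta}\epsilon.$$

2) *There is a set $I_0$ of at most $c_2n^d+1$ indices with the following property. In any SMO-type method that selects violating pairs and does not increase $f$, once $m(\alpha^k)-M(\alpha^k)\le l^{-10}$, all subsequent working sets lie in $I_0$.*

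*Proof:* Condition on a $p$ satisfying Theorem 4 with exponent $\theta/8$. By (13), $|Z_u(\delta)|\le l^{\theta/2}\delta$ for all $u\in\mathcal U(p)$ and $\delta\le l^{-1/3}$. By Lemma 1, $\mathcal U(p)$ contains an $l^{-2}$-net in the uniform norm with at most $l^{cn^d}$ elements.

Take a net element $u$, a width $\delta=2^jl^{-2}\le l^{-1/3}$, and $N=\lceil c_3n^d+l^{1+\theta}\delta/2\rceil$. The probability that $Z_u(\delta)$ contains at least $N$ inputs is at most

$$\big(c\,l^{1+\theta/2}\delta/N\big)^N\le l^{-\theta N/3}.$$

For large $c_3$, a union bound shows that with probability at least $1-1/l$,

$$\#\{i\mid x_i\in Z_u(\epsilon)\}\le c_2n^d+l^{1+\theta}\epsilon\qquad\text{for all }u\in\mathcal U(p),\ 0\le\epsilon\le l^{-2/5}.\tag{21}$$

Assume (21) and that the sample is regular.

1) Put $u=g_\alpha+b$ with $b\in[M(\alpha),m(\alpha)]$. The duality gap is

$$\sum_i\big[C(1-y_iu(x_i))_+-\alpha_i(1-y_iu(x_i))\big]\le lC\epsilon.\tag{22}$$

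Hence $\hat\Phi(u)\le\min\hat\Phi+\epsilon$, and $u\in\mathcal U(p)$ by Lemma 1. Every $i\in S(\alpha)$ has $|u(x_i)-y_i|\le\epsilon$, so (21) applies.

2) By the pigeonhole principle, some interval $(\tau,\tau+l^{-4})\subset[0,l^{-2}]$ contains none of the numbers $|y_i-\bar u(x_i)|$. Let $I_0$ contain the indices for which this number is at most $\tau$. Its size is bounded by (21). Split the other indices into $I_+$ and $I_-$ according to the sign of $y_i-\bar u(x_i)$.

Suppose iteration $k$ is not optimal and has violation at most $l^{-10}$. From then on, (22) and monotonicity give

$$\tfrac12\|g_\alpha-g_{\bar\alpha}\|^2\le f(\alpha)-f(\bar\alpha)\le Cl^{-9}.$$

So every score stays within $O(l^{-9/2})$ of its optimal value. In particular, the scores in $I_+$ stay above those outside $I_+$, and the scores in $I_-$ stay below those outside $I_-$.

Suppose $i\in I_+\cap I_{\rm up}(\alpha^k)$. Then $y_i\alpha_i^k<y_i\bar\alpha_i$, so the equality constraint gives a $j$ with $y_j\alpha^k_j>y_j\bar\alpha_j$. This $j$ lies in $I_{\rm low}(\alpha^k)$ and has optimal score at most $\bar b$. The violation at iteration $k$ is then at least $l^{-4}-O(l^{-9/2})$, a contradiction.

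Thus $I_+$ is disjoint from $I_{\rm up}(\alpha^k)$. Symmetrically, $I_-$ is disjoint from $I_{\rm low}(\alpha^k)$. With the ordering of the scores, this puts every violating pair inside $I_0$. The variables outside $I_0$ do not change, and the argument repeats by induction. ■

## VII. Discussion and Conclusions

The confinement theorem of [3] explains shrinking and caching when $I'$ is small. For the Gaussian kernel and smoothed noisy distributions, we have shown that $I'$ is polylogarithmic and found its leading term. The same set is the "elbow" of solution path algorithms [6]. The equality $I'=F$ also verifies, with high probability, the nondegeneracy assumption in the linear convergence theorems of [3] and [8].

### A. Removing the Perturbation

We have not proved (2) for every fixed distribution. Without Assumption 2, the lower bound loses a factor $2^d$. For $d\ge2$, our upper bound then covers only the free support vectors that meet the slope condition of Lemma 10. Whether exceptional distributions exist is open.

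### B. Range of the Asymptotic Law

The parameters $C$, $\gamma$, and $d$ are fixed, and the proofs absorb factors $c^n$ into $l^{o(1)}$. Thus (2) is a growth law and should not be used as a numerical estimate at practical sample sizes. We have not optimized the tolerance $l^{-10}$, and we do not bound the number of iterations needed to reach it.

## Appendix

### A. Proofs of the Lemmas Used in Section II

*Proof of Lemma 1:* Let $J=\lceil30n\rceil$, and let $u=g+b$ satisfy $\|u\|^2\le4Cl$. The basis $\phi_\beta$ gives $|g(z)|\le\|g\|e^{2\gamma\|\mathrm{Im}\,z\|^2}$, which is at most $l^{1/2+o(1)}$ on $D(0,L^{1/3})$. Let $P$ be the Taylor polynomial of $u$ of degree $J$ at the origin. By (6),

$$|u-P|\le l^{-9}\ \text{ on }D(0,5),\qquad|u-P|\le1\ \text{ on }D(0,L^{1/4}).\tag{23}$$

By Markov's inequality, $|P|$ is at least half its maximum on a subcube of side $c/J^2$. Hence

$$\sup_\Omega|P|\le L^c\int_\Omega|P|.\tag{24}$$

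Suppose also that $\int_\Omega|u|\le5/\kappa$. Then (4), (23), and (24) give (8), where the last bound uses $L^{J/4}=l^{7.5+o(1)}$. Since $R_p(u)\ge\kappa\int_\Omega|u|$, this applies whenever $\Phi_p(u)\le2$. In particular it applies on $\mathcal U(p)$.

The infimum of $R_p$ over integrable functions is $R^*=2\int\min(p_1,p_{-1})$. The space $H$ is dense in $L^1(\Omega)$, and $\mathcal P_\kappa$ is precompact in the uniform norm. Thus $\inf\Phi_p\to R^*$ uniformly on $\mathcal P_\kappa$. If $u$ has constant sign $y$, pointwise minimization gives

$$R_p(u)\ge R^*+\int(p_{-y}-p_y)_+\ge R^*+\kappa.$$

So every $u\in\mathcal U(p)$ has a zero. This proves part 1).

Call a sample regular if every polynomial $P$ of degree at most $J$ satisfies

$$|\hat R(P)-R_p(P)|\le l^{-2/5}\big(1+\sup_\Omega|P|\big).$$

The functions $(a-yP(x))_+$ with $|a|+\sup_\Omega|P|\le1$ have a uniform $1/l$-net of size $\exp(L^c)$. By Hoeffding's inequality and homogeneity, regularity fails with probability at most $\exp(L^c-cl^{1/5})$. After one example is changed, the inequality still holds with an extra factor of two.

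Let $\hat\Phi(u)\le\min\hat\Phi+l^{-2/5}$. Then (23) holds and $\hat R(P)\le2$. By (24),

$$\kappa\int|P|\le2+2l^{-2/5}\Big(1+L^c\int|P|\Big).$$

Hence $\int|u|\le5/\kappa$, and so $|\hat\Phi(u)-\Phi_p(u)|\le l^{-2/5}L^c$. The same estimate holds at every function with $\Phi_p\le2$. Comparing the two objectives gives $u\in\mathcal U(p)$. ■

*Proof of Lemma 2:* Write $\lambda_i=y_i\bar\alpha_i$. Since both labels occur, $\lambda\ne0$. There are finitely many choices of the labels, of $F$, and of the values $\lambda_i\in\{0,y_iC\}$ for $i\notin F$. Fix one choice.

If $F$ is empty, take $k$ with $\lambda_k\ne0$. Equality of the scores of two distinct indices other than $k$ is a nontrivial analytic equation in $x_k$. Thus $|E|\le2$ almost surely. The case $|F|=1$ is excluded by $\sum_i\lambda_i=0$.

If $|F|\ge2$, then $m(\bar\alpha)=M(\bar\alpha)$, so $F\subset E=I'$. The equations $\bar u(x_j)=y_j$, $j\in F$, and $\sum_i\lambda_i=0$ determine $\lambda_F$ and $\bar b$ as ratios of analytic functions on $R^{dl}$. Fix $i\notin F$. We show that $\bar u(x_i)=y_i$ has probability zero.

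If $\lambda_i=0$, the function defined by these equations does not depend on $x_i$. It is nonconstant and analytic when $\lambda\ne0$, so the claim follows.

If $\lambda_i\ne0$, choose $j\in F$, hold $K(x_i,x_j)=\tau\in(0,1)$, and let all other distances tend to infinity. In this limit, the equations give $\bar u(x_i)$ as a quadratic polynomial in $\tau$ with leading coefficient $-\lambda_i(1-1/|F|)\ne0$. So the analytic numerator of $\bar u(x_i)-y_i$ is not identically zero, and its zero set is null. ■

### B. Proofs of the Lemmas Used in Section IV

*Proof of Lemma 5:* In this proof the exponents $c$ may depend on $s$. Put $J=\lceil(1+2/s)n\rceil$. In coordinates $\xi$ that map $G$ onto $[-1,1]^d$, let $\chi=\prod_j(1-\xi_j^2)^{r+1}$, extended by zero.

A polynomial $P$ of degree at most $J$ is at least half its maximum modulus on a subcube of relative side $c/J^2$. On the middle half of that subcube, $\chi\ge L^{-c}$. Hence $\sup_G|P|^2\le L^c\int\chi P^2$.

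By (4), $|T_{x,\beta}P|\le\Theta\sup_G|P|$ with $\Theta=c^JL^{s|\beta|}\le l^{s+o(1)}$. If $|\beta|\le1$, we may instead take $\Theta=2J^2L^s$. Let $P^*$ represent $T_{x,\beta}$ on these polynomials in the inner product of $L^2(\chi)$, and put $w_\beta=\chi P^*$. The preceding bounds and Markov's inequality give $\|w_\beta\|_{C^r}\le\Theta L^c$.

The integral is exact up to degree $J$. By (6), its error on $v$ is at most

$$l^{s+o(1)}(2L^{-s})^J\sup_{D(x,1)}|v|\le l^{-1}\sup_{D(x,1)}|v|.\qquad■$$

*Proof of Lemma 6:* Let $J=\lceil aL/\ln(1/\rho)\rceil$. Then $\rho^J\le l^{-a}$ and $c^J=l^{o(1)}$. By (6), the Taylor polynomial of $v$ of degree $J$ at $x$ has error at most $l^{-a+o(1)}$ on $D(x,2\rho)$. Applying (5) and then (4) to this polynomial gives

$$\sup_{D(x,2\rho)}|v|\le\rho^{-J/4}l^{-a+o(1)}\le l^{a/4}\rho^{-1/4}l^{-a+o(1)}\le l^{-5a/8+o(1)}\le l^{-a/2}.\qquad■$$
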